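# Minimax sample complexity of partially model-free stochastic LQR learning, with and without mean-field terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially model-free policy learning designs a regulator from data when the diffusion matrices are known and the drift is not. We determine how much data any such design needs for the discrete-time mean-field stochastic LQR (MF-SLQR) problem. The learner chooses one-step transitions adaptively, observes each successor state exactly, and must attain relative cost error $\varepsilon$ from every initial state. The state weights are at least the identity, the input weights are positive definite, and the optimal cost from $z$ is at most $\kappa\,\mathbb E|z|^2$. With $n$ states, $m$ inputs and $p$ noise channels, and for $\kappa\ge8$ and $\varepsilon\le10^{-8}$, the minimax number of transitions has order
$$n+m+\min\{p,n+m\}^2\,\kappa^2/\varepsilon .$$
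Without mean-field terms the order is $\min\{p,\log 2n\}\,\kappa^2/\varepsilon$, provided $\kappa$ is large and $\varepsilon$ is small in terms of $n,m,p$. In that regime and for $p=m=n$, mean-field terms raise the coefficient of $\kappa^2/\varepsilon$ from $\log n$ to $n^2$. The upper bounds need only two moments of the noise.

**Index Terms:** Stochastic linear quadratic problem; mean-field system; reinforcement learning; minimax lower bound.

## 1 Introduction

In mean-field (MF) control, the dynamics and the cost depend on the expectations of the state and the input. For linear systems with multiplicative noise and quadratic cost, the optimal feedback comes from two generalized algebraic Riccati equations (GAREs) [2]–[4]. Solving them requires the whole model.

Jiang, Wang, Zhang, Ho and Wu [1] extended the primal-dual method of Lee and Hu [5] to this setting. Their algorithm knows the diffusion, learns the drift terms from data, and replaces persistent excitation by freely chosen initial state-input pairs. Its convergence is proved for exact moments, while its implementation averages finitely many sample paths. How many samples are needed, by this or any other algorithm, is left open.

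For additive noise, finite-sample guarantees were given in [6], [7]. Simchowitz and Foster [8] found the optimal regret in terms of the dimensions, using a perturbation bound of order $\|P\|^8$ in the Riccati solution $P$. For multiplicative noise, Xing et al. [9] bounded least-squares identification errors, and Coppens and Patrinos [10] obtained a suboptimality inversely proportional to the sample size. Liu and Wang [11] proved asymptotic normality for continuous-time identification and observed that one noise channel gives a covariance of rank one. The papers [9]–[11] analyze particular estimators and have no MF terms. We know of no minimax characterization for the problem of [1].

We give one for $p$ noise channels, where $p=1$ is the model of [1]. We assume positive definite weights and exactly observed one-step transitions. The contributions are the following.

- We prove matching lower and upper bounds of order $n+m+\min\{p,n+m\}^2\kappa^2/\varepsilon$ for $\kappa\ge8$ and $\varepsilon\le10^{-8}$. The constants are absolute, and there are no logarithmic factors.
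- For plants without MF terms, we prove matching bounds of order $\min\{p,\log2n\}\kappa^2/\varepsilon$ when $\kappa$ is large and $\varepsilon$ is small in terms of $n,m,p$. Thus MF terms add only one deterministic Riccati equation to the design, but they can enlarge the sample complexity by an unbounded factor.
- We show that $O(n+m+p^2)$ transitions collect all noise-free linear information about the drift, for every diffusion.

The space of drift errors left by the last step is the reflexive closure of operator theory. Ambrozie, Kuzma and Müller [12] bounded its dimension by $p(p+1)/2$ over algebraically closed fields. We need the number of real test vectors that determine it. We also use a rank argument of Flanders [13], the fixed-point structure of completely positive maps [14], and Assouad's method for adaptive measurements as in [8], [17].

Section 2 states the problem and the two theorems. Section 3 constructs the hard plants, and Section 4 gives the matching algorithms. Section 5 contains two examples, and Section 6 concludes.

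**Notation:** $A'$: transpose; $e_i$: coordinate vector; $|\cdot|$: Euclidean norm; $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$: operator, Frobenius and nuclear norms; $\langle A,B\rangle=\operatorname{Tr}(A'B)$; $\|y\|_2^2=\sum_k\mathbb E|y_k|^2$ for a process $y$; $c,C$: positive absolute constants that may change between occurrences. We write
$$\ell=\min\{p,n+m\},\qquad \lambda=\min\{p,\log2n\}.$$

## 2 Problem formulation and preliminaries

### 2.1 Preliminaries

Let $v_k=(x_k,u_k)\in\mathbb R^{n+m}$ and $\xi_k=(\mathbb Ev_k,\,v_k-\mathbb Ev_k)\in\mathbb R^D$, where $D=2(n+m)$. The plant is
$$x_{k+1}=\Theta\xi_k+\sum_{j=1}^pw_k^jG_j\xi_k,\qquad x_0=z. \tag{1}$$
The vectors $w_k\in\mathbb R^p$ are i.i.d., independent of $z$, with mean zero and identity covariance. In the notation of [1], $\Theta=[\hat A_1\ \hat B_1\ A_1\ B_1]$ and $G_1=[\hat A_2\ \hat B_2\ A_2\ B_2]$. The cost of an adapted trajectory is
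$$\|v\|_J^2=\sum_{k\ge0}c_k,\qquad c_k=\mathbb E\big[\xi_k'\operatorname{diag}(\hat Q,\hat R,Q,R)\xi_k\big]. \tag{2}$$
Throughout, $Q,\hat Q\ge I$ and $R,\hat R>0$. A feedback $K=(F,\bar F)$ acts by $Kx=Fx+\bar F\,\mathbb Ex$. Its cost is $J(z;K)$, and its mean gain is $\hat F=F+\bar F$.

We recall the standard theory [3], [4], with each diffusion term summed over $j$. If (1) is mean-square stabilizable, the finite-horizon values increase to
$$V(x)=\mathbb E[(x-\mathbb Ex)'P(x-\mathbb Ex)]+(\mathbb Ex)'\bar P\,\mathbb Ex,$$
where $(P,\bar P)$ is the unique positive definite solution of the GAREs. For the optimal feedback $K^*$ and any adapted input,
$$c_k+V(x_{k+1})=V(x_k)+W(u_k-K^*x_k). \tag{3}$$
Here $W$ has the same form as $V$, with matrices $\Upsilon\ge R$ and $\hat\Upsilon\ge\hat R$.

The optimal trajectory $v^*$ has least norm in an affine space. It is therefore orthogonal to every finite-cost trajectory that starts at $0$. Hence each finite-cost trajectory $v$ from $z$ satisfies
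$$\|v\|_J^2-V(z)=\sum_kW(u_k-K^*x_k)=\|v-v^*\|_J^2. \tag{4}$$

A plant is **MF-free** if the mean and the deviation have the same coefficients in both (1) and (2). In that case we may replace $\xi_k$ by $v_k$ and take $D=n+m$.

### 2.2 Problem Formulation

**Assumption 2.1.** The plant is stabilizable, and $V(z)\le\kappa\,\mathbb E|z|^2$ for all square-integrable $z$.

**Definition 2.1.** A feedback $K$ is *$\varepsilon$-optimal* if $J(z;K)\le(1+\varepsilon)V(z)$ for all square-integrable $z$.

Such a feedback is stabilizing. It solves Problem 1 of [1] to relative accuracy $\varepsilon$ for every choice of the initial states.

**Definition 2.2.** A *query* is a vector $\xi\in\mathbb R^D$. Its response is $\Theta\xi+\sum_jw^jG_j\xi$, with a fresh copy of the noise.

**Problem 1** (Minimax sample complexity). A randomized learner knows the weights, the $G_j$, $\kappa$ and $\varepsilon$. It knows neither $\Theta$ nor the noise law, and it chooses queries adaptively. Find the least number $N^*$ of queries with which it can return an $\varepsilon$-optimal feedback with probability at least $3/4$, for every plant satisfying Assumption 2.1. Find also the corresponding number $N_0^*\le N^*$ for MF-free plants.

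**Theorem 2.1.** For all $n,m,p\ge1$, $\kappa\ge8$ and $0<\varepsilon\le10^{-8}$,
$$c\Big(n+m+\frac{\ell^2\kappa^2}{\varepsilon}\Big)\le N^*\le C\Big(n+m+\frac{\ell^2\kappa^2}{\varepsilon}\Big).$$

**Theorem 2.2.** For all $n,m,p\ge1$ there are $\kappa_0$ and $\varepsilon_0>0$, depending on $n,m,p$, such that for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$,
$$c\,\frac{\lambda\kappa^2}{\varepsilon}\le N_0^*\le C\,\frac{\lambda\kappa^2}{\varepsilon}.$$

The lower bounds are proved in Section 3 and the upper bounds in Section 4.

**Remark 2.1.** Suppose finitely many agents are coupled through empirical averages. Each step of each agent is then one query. Conversely, two agents placed at $\bar v\pm\tilde v$ realize the query $(\bar v,\tilde v)$. Both theorems therefore describe the total number of agent transitions in such experiments, when population sizes, resets and horizons are chosen freely.

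**Remark 2.2.** One may instead observe sample paths of (1) driven by exact expectations. A two-point initial law with mean $\bar v$ can put probability arbitrarily close to one on $\bar v+\tilde v$, so the upper bounds remain valid. So do the lower bounds that use MF-free plants. For $p=1$ these give the order $n+m+\kappa^2/\varepsilon$, for $\kappa$ above and $\varepsilon$ below absolute thresholds. We do not claim the factor $\ell^2$ for multi-step paths driven by exact expectations.

## 3 Lower Bounds from the Testing Perspective

All plants in this section have identity weights and Gaussian noise. The zero feedback stabilizes them, so supplying an initial stabilizer, as in [1], does not help the learner.

### 3.1 Plants with Mean-Field Terms

Put $\tau=\kappa/4$ and $\rho=1-1/\tau$. Let $q\le\max\{n-1,m\}$, and let $\theta\in\mathbb R^q$ satisfy $|\theta|\le1/(2\tau)$. Define
$$A_\theta x+B_\theta u=\begin{cases}\rho x+e_1\theta's,\quad s=(u^{(1)},\dots,u^{(q)}),& m\ge n-1,\\[2pt] \rho x+e_1(\theta's+u^{(1)}/\tau),\quad s=(x^{(2)},\dots,x^{(q+1)}),& m<n-1.\end{cases}$$
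The hard plant uses $q\le p$ channels:
$$x_{k+1}=A_\theta\mathbb Ex_k+B_\theta\mathbb Eu_k+e_1\,w_k'\,\mathbb Es_k. \tag{5}$$
The effect of $\theta$ accumulates in the mean for about $\tau$ steps. The noise that hides $\theta$ enters the deviation and disappears after one step, so it adds little to the cost.

**Proposition 3.1.** For $\kappa\ge8$ and $\varepsilon\le10^{-8}$, we have $N^*\ge c\ell^2\kappa^2/\varepsilon$ and $N_0^*\ge(n+m)/6$.

*Proof:* See Appendix A.

### 3.2 Plants without Mean-Field Terms

Let $q=\min\{n,\lfloor e^{p/16}\rfloor\}$. There are unit vectors $d_1,\dots,d_q\in\mathbb R^p$ with $|d_i'd_l|\le1/2$ for $i\ne l$. Indeed, a pair of normalized random sign vectors violates this bound with probability at most $2e^{-p/8}$.

With $h=1/\kappa$, $b=\sqrt{3/4-h}$ and $\theta\in\mathbb R^p$, consider
$$x^{(i)}_{k+1}=\big(\tfrac12+b\,d_i'(w_k+h\theta)\big)x^{(i)}_k+h\,u_k^{(1)},\qquad i\le q. \tag{6}$$
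The other coordinates of $x_{k+1}$ are zero.

**Proposition 3.2.** If $\kappa$ is large and $\varepsilon$ is small in terms of $n,p$, then $N_0^*\ge c\lambda\kappa^2/\varepsilon$. For $p=1$ the thresholds are absolute.

*Proof:* See Appendix B.

## 4 Sample-Optimal Partially Model-Free Design

### 4.1 Plants with Mean-Field Terms

Put $\mathcal G=\operatorname{span}\{G_j\}$ and $\Gamma=\sum_jG_j'G_j$. A response reveals $\Theta\xi$ exactly modulo the subspace $\mathcal G\xi$. A set $\Xi$ of queries therefore determines $\Theta$ modulo
$$\mathcal K(\Xi)=\{\Delta:\ \Delta\xi\in\mathcal G\xi\text{ for all }\xi\in\Xi\}.$$
The smallest such space is the reflexive closure $\mathcal H=\mathcal K(\mathbb R^D)\supset\mathcal G$.

**Lemma 4.1.** For any real $n\times D$ matrices $G_1,\dots,G_p$, the following hold.

1. Some spanning set $\Xi$ of at most $3D+50p^2$ vectors has $\mathcal K(\Xi)=\mathcal H$.
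2. There is a subspace $\mathcal V\subset\mathbb R^D$ of dimension at most $p$ such that $\dim(\mathcal H\Pi)\le p$, where $\Pi$ projects orthogonally onto $\mathcal V^\perp$.

*Proof:* See Appendix C.

**Algorithm 1** (accuracy parameter $\eta\le1$)

1. Query a basis of $\ker\Gamma$, where there is no noise. Restrict to its orthogonal complement and rescale so that $\Gamma=I$. Let $D$ denote the new dimension, $p_0=\min\{p,D\}$ and $L=\lceil360p_0^2/\eta^2\rceil$.
2. If $p\ge D$, take $\mathcal V=\mathbb R^D$ and skip Step 4. Otherwise query $\Xi$, and choose $\Theta_0$ that agrees with each response modulo $\mathcal G\xi$.
3. Query each vector of an orthonormal basis of $\mathcal V$ a total of $\lceil L/p_0\rceil$ times. Estimate $\Theta$ on $\mathcal V$ by averaging.
4. Query $\Pi z_1,\dots,\Pi z_L$, with independent standard Gaussian $z_t$. Estimate $\Theta\Pi$ by least squares over $\Theta_0\Pi+\mathcal H\Pi$.
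5. Return the resulting estimate $\tilde\Theta$ and its optimal feedback $\tilde K$.

**Proposition 4.1.** Algorithm 1 uses at most $C(n+m+\ell^2/\eta^2)$ queries. With probability at least $0.9$, the error $\Delta=\tilde\Theta-\Theta$ satisfies
$$\Delta'\Delta\le\eta^2\Gamma. \tag{7}$$

*Proof:* See Appendix D.

To turn (7) into a cost bound, let $v$ be a trajectory of the true plant. Let $\mathcal Ev$ be the state-input response of the estimated plant under $\tilde K$, started at $0$, to the additive disturbance $\Delta\xi_k(v)$. Let $\beta$ be the norm of $\mathcal E$ on finite-cost trajectories, measured in $\|\cdot\|_J$.

**Proposition 4.2.** Suppose Assumption 2.1 and (7) hold with $\kappa\eta\le1/20$. Then the estimated plant is stabilizable, its value satisfies $\tilde V\le(1-2\kappa\eta)^{-2}V$, and
$$\beta\le2.5\,\kappa\eta,\qquad J(z;\tilde K)\le(1+6\beta^2)V(z)\quad\text{for all }z.$$

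*Proof:* See Appendix E.

Taking $\eta=\sqrt\varepsilon/(7\kappa)$ proves the upper bound in Theorem 2.1.

### 4.2 Plants without Mean-Field Terms

Without MF terms, a drift error affects the cost at leading order in $\kappa$ only through nearly stationary second moments. We estimate the corresponding functionals more accurately than the drift as a whole.

**Lemma 4.2.** There is $\Lambda=\Lambda(n,p)\ge1$ with the following property. Let $T_0,\dots,T_p$ be known $n\times n$ matrices with $\sum_{j\ge0}T_j'T_j\le I$, and put $\mathcal TX=\sum_{j\ge0}T_jXT_j'$. Suppose a query $y$ returns $Ay+\sum_{j\ge1}w^jT_jy$, where $A$ is unknown.

For $N\ge\Lambda$, at most $3N$ queries give a closed set that contains $A$ with probability at least $0.95$. The difference $E$ of any two of its members satisfies, with $r=C\sqrt{\lambda/N}$,
$$\|E\|\le\Lambda r,\qquad|\langle E,T_0X\rangle|\le r\big(\|X\|_*+\Lambda\|\mathcal TX-X\|_*\big)\quad\text{for all }X. \tag{8}$$

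*Proof:* See Appendix F.

**Algorithm 2** (MF-free plants; parameters $\gamma$ and $N$)

1. Run Algorithm 1 with $\eta=\gamma/\kappa$. Let $\Theta_1$ be this pilot estimate, with Riccati data $P_1,\Upsilon_1,F_1$.
2. Use the coordinates $y=P_1^{1/2}x$ and $\mu=\Upsilon_1^{1/2}(u-F_1x)$. Write the pilot plant as $y^+=\sum_{j=0}^pw^j(T_jy+S_j\mu)$, where $w^0=1$.
3. Apply Lemma 4.2 to the $y$-columns of the true drift. Estimate each $\mu$-column from $\lceil N/m\rceil$ queries, and form the Frobenius ball of radius $m\sqrt{20/N}$ around this estimate.
4. Choose $\tilde\Theta$ in both confidence sets with $(\tilde\Theta-\Theta_1)'(\tilde\Theta-\Theta_1)\le(\gamma/\kappa)^2\Gamma$. Return its optimal feedback.

If a step of either algorithm is infeasible, the output is arbitrary.

**Proposition 4.3.** There are $\gamma>0$ and $\kappa_0$, depending on $n,m,p$, such that the following holds for MF-free plants satisfying Assumption 2.1 with $\kappa\ge\kappa_0$. For $\varepsilon\le1$ and $N=\lceil C\lambda\kappa^2/\varepsilon\rceil$, Algorithm 2 returns an $\varepsilon$-optimal feedback with probability at least $0.8$.

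*Proof:* See Appendix G.

The pilot uses $C(n+m+\ell^2\kappa^2/\gamma^2)$ queries. This is at most $N$ when $\varepsilon$ is small in terms of $n,m,p$, which proves the upper bound in Theorem 2.2.

## 5 Examples

**Example 5.1** (Least squares). The data-based dual update of [1] uses moment matrices $\tilde{\mathbb S}^M$ and $\mathbb W^M$. Multiplying it on both sides by $(\tilde{\mathbb S}^M)^{-1}$ gives the model-based update with the least-squares drift $(\mathbb W^M)'(\tilde{\mathbb S}^M)^{-1}$.

Let $p=1$, and suppose $G=G_1$ has $n$ singular values equal to $g$. For fixed spanning queries $\xi_1,\dots,\xi_N$, put $S=\sum_t\xi_t\xi_t'$. The least-squares error is $\Delta=\sum_tw_tG\xi_t\xi_t'S^{-1}$. Since $\sum_tG\xi_t\xi_t'S^{-1}=G$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Delta\|^2\ge\frac1n\sum_t|G\xi_t|^2|S^{-1}\xi_t|^2\ge\frac{\|G\|_*^2}{nN}=\frac{ng^2}{N}.$$
Algorithm 1 attains $\|\Delta\|^2\le Cg^2/N$ with probability $0.9$ once $N\ge C(n+m)$.

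**Example 5.2** (Unknown diffusion). Compare (6) for $p=1$, $\theta=0$ with the same plant for $b=0$. Let $w=0$ with probability $1-\delta$, and $w=\pm\delta^{-1/2}$ otherwise. The two plants give identical data in $N$ queries, except with probability at most $N\delta$.

For large $\kappa$ and small $\varepsilon$, Appendix B shows that an $\varepsilon$-optimal feedback of the first plant has $F_{11}$ near $1-\sqrt2$. By (4), one for the second plant has $F_{11}$ near $0$. Letting $\delta\to0$ shows that, under two moment conditions alone, no finite sample size suffices when the diffusion is unknown. This is the rare-event argument of Bahadur and Savage [18].

## 6 Conclusion

For positive definite weights and exact one-step queries, we have determined the minimax sample complexity of partially model-free MF-SLQR design. We have also determined it for MF-free plants with large $\kappa$ and small $\varepsilon$, where it can be much smaller. The thresholds in Theorem 2.2 come from compactness and are not explicit. The numerical conditioning of the test set in Lemma 4.1 and the effect of measurement noise remain to be studied.

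## Appendix A

*Proof of Proposition 3.1.* We treat together the plant (5) and the noise-free, MF-free plant $x_{k+1}=A_\theta x_k+B_\theta u_k$. In (5) we have $P=I$. In both plants, $\hat F^*$ is the deterministic LQR gain of $(A_\theta,B_\theta)$ for the stage cost
$$|x|^2+|u|^2+(\omega-1)|s|^2,$$
with $\omega=2$ and $\omega=1$, respectively. Since $\|A_\theta\|\le1-1/(2\tau)$, zero input costs at most $4\tau\,\mathbb E|z|^2$. So Assumption 2.1 holds.

**Step 1: the optimal gain.** Let $\pi=\bar P_{11}$. Zero input gives $\pi\le(1-\rho^2)^{-1}\le\tau$.

If $m\ge n-1$, the Riccati equation gives $\pi=1+\rho^2\chi\pi$ with $\chi=\omega/(\omega+\pi|\theta|^2)$. The first $q$ entries of the first column of $\hat F^*$ form the vector $-\alpha\theta$, where $\alpha=\rho\pi/(\omega+\pi|\theta|^2)$.

If $m<n-1$, the same equation holds with $\chi=(1+\pi/\tau^2)^{-1}$. The block $g$ of $\bar P$ coupling $x^{(1)}$ to $s$ solves $g=\rho\chi(\pi\theta+\rho g)$, so $g=\rho\chi\pi^2\theta$. The gain from $s$ to $u^{(1)}$ is $-\alpha\theta'$, where $\alpha=\chi\pi^2/\tau$.

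In both cases $\chi\ge1-1/\tau$. Hence $\pi\ge1+(1-3/\tau)\pi$, which gives $\pi\ge\tau/3$ and
$$\alpha\ge\tau/18.$$
The number $\alpha$ depends on $\theta$ only through $|\theta|$.

**Step 2: a nearly optimal gain is close to the optimal one.** Let $K$ be $\varepsilon$-optimal, and put $Z=\hat F-\hat F^*$. Start at a deterministic unit vector $z$ with $|Zz|=\|Z\|$. The cost is at most $8\tau$, and $\|[A_\theta-I\ \ B_\theta]\|\le2/\tau$. Therefore
$$|\mathbb Ex_k-z|\le\frac2\tau\sqrt{8\tau k}\le\frac12\qquad\text{for }0\le k\le\tau/128.$$
By (4), $4\tau\varepsilon\ge\sum_k|Z\,\mathbb Ex_k|^2\ge\tau\|Z\|^2/512$. Thus
$$\|\hat F-\hat F^*\|^2\le2048\,\varepsilon. \tag{9}$$

**Step 3: the term $\ell^2\kappa^2/\varepsilon$.** In (5) take $q=\min\{p,\max\{n-1,m\}\}\ge\ell/3$. Draw $\theta$ uniformly from $\{\pm\sigma\}^q$, where $\sigma=2304\sqrt{\varepsilon/q}/\tau$. Then $|\theta|\le1/(2\tau)$.

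Estimate the signs of $\theta$ from the entries of $-\hat F$ identified in Step 1. By (9), an $\varepsilon$-optimal feedback makes at most $2048\varepsilon/(\alpha\sigma)^2\le q/8$ errors. A learner with success probability $3/4$ therefore makes at most $3q/8$ errors in expectation.

A query whose mean part contains $\bar s$ reveals only one $\mathcal N(\theta'\bar s,|\bar s|^2)$ variable. Flipping $\theta_j$ contributes Kullback–Leibler divergence $2\sigma^2\bar s_j^2/|\bar s|^2$, or zero if $\bar s=0$. By the chain rule, the divergences of the transcript under the $q$ flips sum to at most $2\sigma^2N$.

Testing each sign and applying Pinsker's and Jensen's inequalities, the expected number of errors is at least
$$\frac q2\Big(1-\sqrt{\sigma^2N/q}\Big).$$
Hence $N\ge q/(16\sigma^2)\ge c\ell^2\kappa^2/\varepsilon$.

**Step 4: the term $n+m$.** Use the noise-free plant with $q=\max\{n-1,m\}$, and draw $\theta$ uniformly from the sphere of radius $1/(2\tau)$. Each query measures one linear form of $\theta$. We may assume that these forms are orthonormal.

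Suppose $N\le q/2$, and let $\theta_\perp$ be the unmeasured component. By rotation invariance, $|\theta_\perp|$ is distributed as the length of $q-N$ fixed coordinates of $\theta$. So $|\theta_\perp|\ge|\theta|/2$ with probability greater than $1/2$.

On this event, replacing $\theta_\perp$ by $-\theta_\perp$ preserves the posterior and moves $\hat F^*$ by at least $1/36$. This exceeds $2\sqrt{2048\varepsilon}$, so by (9) no feedback succeeds for both values. The success probability is then below $3/4$. Therefore $N>q/2\ge(n+m)/6$. $\square$

## Appendix B

*Proof of Proposition 3.2.* Restrict to the first $q$ states and the first input. Put $\vartheta_i=b\,d_i'\theta$ and $a_i=\frac12+h\vartheta_i$.

**Step 1: the optimal gain.** Write $P=Y/h$ and $g=Y\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The Riccati equation and the gain become
$$(1-\vartheta_i-h\vartheta_i^2)Y_{ii}=1-\frac{a_i^2g_i^2}{1+h\mathbf 1'g},\qquad F_i^*=-\frac{a_ig_i}{1+h\mathbf 1'g},$$
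$$(1-a_ia_l-b^2d_i'd_l)Y_{il}=-\frac{h\,a_ia_lg_ig_l}{1+h\mathbf 1'g}\qquad(i\ne l).$$
At $h=0$, the coefficient of $Y_{il}$ is at least $3/8$. A solution there is $Y=\operatorname{diag}(y(\vartheta_i))$, where $y(t)>0$ solves $(1-t)y=1-y^2/4$. In particular, $y(0)=2(\sqrt2-1)<1$.

At $(h,\vartheta)=(0,0)$, the Jacobian in $Y$ is block triangular and invertible. The implicit function theorem gives a smooth solution with $0<Y<I$ nearby. So Assumption 2.1 holds.

At the origin, $F_i^*=1-\sqrt2$ and $\partial F^*/\partial\vartheta=-(1-2^{-1/2})I$. Hence, on a small convex neighborhood,
$$|F^*(\vartheta)-F^*(\tilde\vartheta)|_\infty\ge\tfrac14|\vartheta-\tilde\vartheta|_\infty. \tag{10}$$

**Step 2: nearly optimal gains.** Start from $z=\pm e_i$ with equal probabilities, so all means vanish. Let $\Sigma=\sum_k\mathbb Ex_k^*x_k^{*\prime}$. Then $\operatorname{Tr}(h\Sigma)\le1$.

Let $Z$ be any limit of $h\Sigma$ as $(h,\vartheta)\to0$. The Lyapunov equation gives $Z_{jl}=(\frac14+\frac34d_j'd_l)Z_{jl}$, so $Z$ is diagonal. The $(i,i)$ entry of that equation is
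$$(1-a_i^2-b^2)\Sigma_{ii}=1+2a_ih(\Sigma F^{*\prime})_i+h^2F^*\Sigma F^{*\prime}.$$
In the limit it yields $Z_{ii}=2^{-1/2}$. Thus, near the origin, $f\Sigma f'\ge\kappa|f|_\infty^2/2$ whenever $|f_i|=|f|_\infty$.

Let $f$ be the relevant row of $F-F^*$ for an $\varepsilon$-optimal feedback, and choose $i$ in this way. By (4), its trajectory satisfies $\|fx\|_2^2\le\varepsilon\kappa$ and $\|x-x^*\|_2^2\le\varepsilon\kappa$. Hence
$$|f|_\infty\le\sqrt{2\varepsilon}\,(1+\sqrt q\,|f|_\infty).$$
For small $\varepsilon$ this gives $|f|_\infty\le2\sqrt\varepsilon$.

**Step 3: testing.** Take the $2q$ parameters $\theta=\pm65\sqrt\varepsilon\,d_l$. Since $b\ge1/2$, their vectors $\vartheta$ are at least $65\sqrt\varepsilon/4$ apart in the sup norm. By (10) and Step 2, their sets of $\varepsilon$-optimal feedbacks are disjoint.

The parameter acts by shifting each noise vector by $h\theta$. The transcript therefore has divergence at most $Nh^2|\theta|^2/2$ from its law at $\theta=0$. By data processing and convexity (Fano's inequality), the average divergence is at least that of a Bernoulli$(3/4)$ law from a Bernoulli$(1/(2q))$ law. This is at least $\frac16\log2q$. Since $\log2q\ge\lambda/16$, we obtain $N\ge c\lambda\kappa^2/\varepsilon$.

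For $p=1$ we have $q=1$, so the thresholds are absolute. $\square$

## Appendix C

*Proof of Lemma 4.1.* We use the following argument of Flanders [13].

**(F)** Let $\mathcal L$ be a space of matrices, and let $\xi_0$ maximize $\dim\mathcal L\xi$. Then every $\Delta\in\mathcal L$ with $\Delta\xi_0=0$ has range in $\mathcal L\xi_0$.

Indeed, let the vectors $\Delta_i\xi_0$ form a basis of $\mathcal L\xi_0$. If $\Delta\xi\notin\mathcal L\xi_0$, then the vectors $\Delta_i(\xi_0+t\xi)$ and $t^{-1}\Delta(\xi_0+t\xi)$ are independent for small $t\ne0$. This contradicts maximality.

**Part 2.** If $\xi\perp\mathcal G'y$, then $y\perp\mathcal G\xi$, so $y'H\xi=0$ for all $H\in\mathcal H$. Hence $\mathcal H'y\subset\mathcal G'y$, which has dimension at most $p$. Apply (F) to the transposed space, with maximizer $y_0$, and take $\mathcal V=\mathcal H'y_0$. The matrices with $H'y_0=0$ form a subspace of codimension at most $p$, and they satisfy $H\Pi=0$.

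**Part 1.** We first treat matrices with few rows.

*Claim.* If the $G_j$ have $\nu$ rows, where $\nu\ge2$ is a power of two, then some $\Xi$ of size at most $D+11\nu p$ has $\dim\mathcal K(\Xi)\le\nu p$.

Call $y\xi'$ *tested* if $\xi\in\Xi$ and $y\perp\mathcal G\xi$. Tested matrices are orthogonal to $\mathcal K(\Xi)$. It suffices to make their span have dimension at least $\nu(D-p)$.

For a $k$-tuple of vectors $y_i\in\mathbb R^\nu$, consider the common kernel of the forms $y_i'G_j$. Let $s(k)\le kp$ be its largest possible codimension. Choose a generic basis $y_1,\dots,y_\nu$, so that every subtuple attains this maximum. Write $\mathcal N(I)$ for the kernel of the subtuple indexed by $I$, and $[k]=\{1,\dots,k\}$.

The space $\mathcal N([k])+\mathcal N([2k]\setminus[k])$ has codimension $b(k)=2s(k)-s(2k)\ge0$. Summing over powers of two gives
$$\sum_{k\le\nu/2}\frac{b(k)}k=2\Big(s(1)-\frac{s(\nu)}\nu\Big)\le2p. \tag{11}$$

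Put into $\Xi$ a basis of $\mathbb R^D$ adapted to the chain $\mathcal N([\nu])\subset\dots\subset\mathcal N([1])$. Then $y_i\xi'$ lies in the tested span for all $\xi\in\mathcal N([i])$. Add at most $p$ vectors that extend $\mathcal N([2])$ to $\mathcal N(\{2\})$. This treats the indices $1$ and $2$.

For each $q=2,4,\dots,\nu/2$, we treat the indices in $(q,2q]$. Start with $\mathcal L=\mathcal N([2q])$. For $k=q/2,q/4,\dots,1$, enlarge $\mathcal L$ to
$$\mathcal L+\mathcal N([k])+\mathcal N([2k]\setminus[k])$$
by adding independent vectors, each taken from one of the last two spaces. The first step adds at most $2qp$ vectors, and a later step adds at most $b(2k)$. At the end $\mathcal L\supset\mathcal N([1])$ has codimension at most $p$.

Let $\xi\in\mathcal N(I)$ be one of the added vectors, where $I\subset[q]$ and $|I|=k$. Split $(q,2q]$ into $q/k$ groups, each indexed as $\{j(i):i\in I\}$. For each group, let $\xi(t)$ be the orthogonal projection of $\xi$ onto the kernel of the tuple $(y_i+ty_{j(i)})_{i\in I}$. This kernel has constant dimension for small $t$, so $\xi(t)$ is differentiable.

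Put $\xi$ and all the $\xi(t)$ into $\Xi$. The tested span then contains
$$\frac{(y_i+ty_{j(i)})\xi(t)'-y_i\xi'}{t}\ \longrightarrow\ y_{j(i)}\xi'+y_i\dot\xi(0)'\qquad(t\to0).$$
In the limit we have, for each index $j$, matrices of the form $y_j\xi'+\sum_{i<j}y_i\zeta_i'$ whose vectors $\xi$ span a space of codimension at most $p$. By triangularity, these matrices span a space of dimension at least $\nu(D-p)$. Rank is lower semicontinuous, so the same holds for a fixed small $t\ne0$.

By (11), the number of queries used for one value of $q$ is at most
$$6qp+\sum_{k\le q/4}\Big(1+\frac qk\Big)b(2k)\le6qp+\frac{5q}2\sum_{k\le q/4}\frac{b(2k)}{2k}\le11qp.$$
Summing over $q$ proves the claim.

Now let $n$ be arbitrary. Start with a basis of $\mathbb R^D$, which gives $\dim\mathcal K\le pD$. While some $\xi$ has $\dim\mathcal K\xi>2p$, add it to $\Xi$. Each addition lowers $\dim\mathcal K$ by more than $p$, so there are at most $D$ additions.

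By (F), a subspace $\mathcal K_0\subset\mathcal K$ of codimension at most $2p$ now has all its ranges in one space $U$ with $\dim U\le2p$. Choose a power of two $\nu\in[2p,4p)$ and a $\nu\times n$ matrix $Z$ that is injective on $U$. Apply the claim to the matrices $ZG_j$.

The map $\Delta\mapsto Z\Delta$ is injective on $\mathcal K_0$. So at most $D+44p^2$ further queries reduce $\dim\mathcal K$ to at most $2p+\nu p\le6p^2$. As long as $\mathcal K\ne\mathcal H$, one more query lowers the dimension. The total is at most $3D+50p^2$. $\square$

## Appendix D

*Proof of Proposition 4.1.* The query count follows from Lemma 4.1. After Step 1 we have $\Gamma=I$, and (7) means $\|\Delta\|\le\eta$. The error $\Delta_{\mathcal V}$ of Step 3 satisfies $\mathbb E\|\Delta_{\mathcal V}\|_F^2\le p_0^2/L$. If $p\ge D$, Markov's inequality finishes the proof.

Let $p<D$. Then $\Theta-\Theta_0\in\mathcal H$. Let $(H_a)$ be a Frobenius-orthonormal basis of $\mathcal H\Pi$, which has at most $p$ elements. A bar denotes the average over $t=1,\dots,L$. Define
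$$M_{aa'}=\frac1L\sum_tz_t'H_a'H_{a'}z_t,\qquad q_{taj}=z_t'H_a'G_j\Pi z_t,$$
$$b_a=\frac1L\sum_{t,j}(w_t^j-\bar w^j)q_{taj}=\frac1L\sum_{t,j}w_t^j(q_{taj}-\bar q_{aj}).$$
Each $G_j\Pi$ lies in $\mathcal H\Pi$. So when $M$ is invertible, the error of Step 4 is
$$\sum_j\bar w^jG_j\Pi+\sum_a(M^{-1}b)_aH_a.$$
Since $\Gamma=I$, the first sum has norm at most $|\bar w|$.

For standard Gaussian $z$, we have $\operatorname{Var}(z'Az)\le2\|A\|_F^2$. Here $\|H_a'H_{a'}\|_F\le1$ and $\|H_a'G_j\Pi\|_F\le1$. The $w_t^j$ are orthonormal and independent of the $z_t$. Therefore
$$\mathbb E\|M-I\|_F^2\le\frac{2p^2}L,\qquad\mathbb E|b|^2\le\frac{2p^2}L,\qquad\mathbb E|\bar w|^2=\frac pL.$$
With probability at least $0.9$,
$$\|\Delta_{\mathcal V}\|_F^2+\|M-I\|_F^2+|b|^2+|\bar w|^2\le60p^2/L\le\eta^2/6.$$
On this event $\|M^{-1}\|\le2$, and $\|\Delta\|\le\|\Delta_{\mathcal V}\|_F+|\bar w|+2|b|\le\eta$. $\square$

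## Appendix E

*Proof of Proposition 4.2.* Write $\|v\|_{J,M}^2=\sum_{k\le M}c_k$. Disturbances at time $k$ are always functions of $z,w_0,\dots,w_{k-1}$.

**Step 1: disturbance gain.** Let $e$ be the response of a plant under its optimal feedback, started at $0$, to an additive disturbance $d_k$. Let $x_k$ be its state. By (3) and Assumption 2.1,
$$V(x_{k+1}-d_k)=V(x_k)-c_k\le(\kappa-1)c_k. \tag{12}$$
Since $\sqrt V$ is a norm,
$$V(x_{k+1})\le V(x_k)-c_k+2\sqrt{(\kappa-1)c_kV(d_k)}+V(d_k).$$
Sum over $k<M$, use $V(x_M)\ge c_M$, and solve the resulting quadratic inequality. This gives
$$\|e\|_{J,M}\le2\sqrt\kappa\Big(\sum_{k<M}V(d_k)\Big)^{1/2}. \tag{13}$$

For any drift, input and disturbance, the noise terms in (1) are orthogonal in $L^2$ to each other and to the remaining terms. Hence (7) implies
$$\mathbb E|\Delta\xi_k|^2\le\eta^2\sum_j\mathbb E|G_j\xi_k|^2\le\eta^2\,\mathbb E|x_{k+1}|^2. \tag{14}$$

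**Step 2: stability.** Apply $K^*$ to the estimated plant, and call the trajectory $a$. Then $a-v^*$ is the response of the true optimal loop to $\Delta\xi_k(a)$. By (13) and (14),
$$\|a-v^*\|_{J,M}\le2\kappa\eta\|a\|_{J,M}.$$
Hence $\|a\|_J\le\|v^*\|_J/(1-2\kappa\eta)$. This proves stabilizability and the bound on $\tilde V$.

In particular, the estimated plant satisfies Assumption 2.1 with $1.25\kappa$. Applying (13) and (14) to it gives $\|\mathcal Ev\|_{J,M}\le2.5\kappa\eta\|v\|_{J,M}$ for every true trajectory $v$. So $\beta\le2.5\kappa\eta\le1/8$.

**Step 3: cost.** Let $\tilde v$ be the optimal trajectory of the estimated plant. Let $v$ be the trajectory of $\tilde K$ on the true plant. Then $\tilde v=v+\mathcal Ev$, and the truncated bound shows that $v$ has finite cost. Also $v^*+\mathcal Ev^*$ is feasible for the estimated plant. Therefore
$$\|v\|_J\le\frac{\|\tilde v\|_J}{1-\beta},\qquad\|\tilde v\|_J\le(1+\beta)\|v^*\|_J.$$

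The difference $f=v-v^*$ is a true trajectory starting at $0$, so it is orthogonal to $v^*$. Likewise $f+\mathcal Ef$ is a trajectory of the estimated plant starting at $0$, so it is orthogonal to $\tilde v$. Consequently
$$\|f\|_J^2=\langle v,f\rangle_J=-\langle\mathcal Ev,f\rangle_J-\langle\tilde v,\mathcal Ef\rangle_J\le\beta\big(\|v\|_J+\|\tilde v\|_J\big)\|f\|_J.$$
Since $\beta\le1/8$, we get $\|f\|_J^2\le6\beta^2V(z)$. Now apply (4). $\square$

## Appendix F

*Proof of Lemma 4.2.* The admissible tuples form a compact set. It therefore suffices to fix one tuple $T^\circ$ and treat all $T$ with $\sum_j\|T_j-T_j^\circ\|^2\le\zeta^2$, for some small $\zeta>0$. A finite subcover then gives $\Lambda$. Below, $\Lambda_0$ denotes constants that depend on $T^\circ$ but not on $\zeta$ or $N$.

**Step 1: fixed matrices of $\mathcal T^\circ$.** This step is a real version of a standard argument [14].

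The map $\mathcal T^\circ$ is positive on Hermitian matrices and does not increase the trace of positive ones. The Cesàro means of its powers therefore converge to a positive projection onto its fixed space. Let $\varrho$ be the image of $I$, and let $\mathcal R$ be the range of $\varrho$.

Each Hermitian fixed $X$ satisfies $\pm X\le\|X\|\varrho$. Hence all fixed matrices are supported on $\mathcal R$. The identity $\mathcal T^\circ\varrho=\varrho$ shows that $\mathcal R$ is invariant under each $T_j^\circ$. Taking traces shows that the restrictions $L_j=T_j^\circ|_{\mathcal R}$ satisfy $\sum_jL_j'L_j=I$.

Write $\mathcal L^*(M)=\sum_jL_j'ML_j$. If $\mathcal L^*(M)=M$, then
$$\sum_j(ML_j-L_jM)'(ML_j-L_jM)=\mathcal L^*(M'M)-M'M.$$
The right side has zero trace against $\varrho$, so $M$ commutes with every $L_j$. The converse is immediate. Thus the fixed space of $\mathcal L^*$ is an algebra $\mathcal A$ closed under transposition.

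Choose minimal orthogonal projections $\Pi_i\in\mathcal A$ that sum to the identity of $\mathcal R$. Their ranges $\mathcal R_i$ are invariant. By minimality, the symmetric elements of $\Pi_i\mathcal A\Pi_i$ are scalar. Each of its elements is therefore a multiple of an orthogonal map, and it is a real division algebra. By Frobenius' theorem it has a basis of at most four orthogonal maps $U_{il}$, orthonormal for the normalized trace inner product.

Let $\varrho_i$ be $\Pi_i\varrho\Pi_i$ normalized to trace one. The map $U\mapsto U\varrho_i$ injects $\Pi_i\mathcal A\Pi_i$ into the fixed space of $\mathcal T^\circ$ on $\mathcal R_i$. It is onto, because a map and its adjoint have fixed spaces of equal dimension. Hence every fixed $X$ satisfies
$$\Pi_iX\Pi_i=\sum_l\alpha_{il}U_{il}\varrho_i,\qquad\sum_{i,l}|\alpha_{il}|\le2\sum_i\|\Pi_iX\Pi_i\|_*\le2\|X\|_*.$$

**Step 2: the relevant functionals.** For $a=(i,l)$, put $\phi_a(E)=\langle E,T_0^\circ U_{il}\varrho_i\rangle$. There are at most $4n$ of these, and $|\phi_a(E)|\le\|E\|$.

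Let $\mathcal H$ be the reflexive closure of $\mathcal G=\operatorname{span}\{T_1^\circ,\dots,T_p^\circ\}$. Each $H\in\mathcal H$ leaves every $\mathcal R_i$ invariant, as does $T_0^\circ$. So for fixed $X$ only the diagonal blocks contribute, and
$$|\langle H,T_0^\circ X\rangle|\le2\|X\|_*\max_a|\phi_a(H)|. \tag{15}$$

We also have $\dim\phi(\mathcal H)\le5p$. To see this, recall from Lemma 4.1 that the matrices in $\mathcal H$ with row space in $\mathcal V$ have codimension at most $p$. If one of them is nonzero on $\mathcal R_i$, then the projection of $\mathcal V$ onto $\mathcal R$ contains a nonzero vector of $\mathcal R_i$. This can happen for at most $p$ indices $i$, and each index carries at most four functionals.

The Kiefer–Wolfowitz theorem [15] states that, for a $d$-dimensional space of real functions on a finite set, some probability vector $\omega$ satisfies $\max_af_a^2\le d\sum_a\omega_af_a^2$ throughout the space. Thus
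$$\max_a\phi_a(H)^2\le5p\sum_a\omega_a\phi_a(H)^2\qquad(H\in\mathcal H). \tag{16}$$

**Step 3: a first estimate.** Take $\Xi$ from Lemma 4.1 for $\mathcal G$. The map $A\mapsto(A\xi)_{\xi\in\Xi}$ is injective, and the preimage of $\bigoplus_\xi\mathcal G\xi$ is $\mathcal H$. Choose a complement of the image of $\mathcal H$ in this direct sum, and a left inverse that vanishes on the complement. This left inverse maps $\bigoplus_\xi\mathcal G\xi$ into $\mathcal H$.

Query $\Xi$ a total of $\lceil N/|\Xi|\rceil$ times, average, and apply the left inverse. The result $A_0$ satisfies
$$\mathbb E\|A-A_0\|^2\le\Lambda_0/N,\qquad\mathbb E\operatorname{dist}(A-A_0,\mathcal H)^2\le\Lambda_0\zeta^2/N.$$
For small $\zeta$, with probability at least $0.98$,
$$\|A-A_0\|^2\le100\Lambda_0/N,\qquad\operatorname{dist}(A-A_0,\mathcal H)^2\le1/N. \tag{17}$$

**Step 4: estimating all $\phi_a$ together.** Let $y_i\in\mathcal R_i$ be independent centered unit vectors with covariance $\varrho_i$. They are obtained by drawing an eigenvector of $\varrho_i$ with probability equal to its eigenvalue and attaching a random sign. Query $y=\sum_iy_i$, and call the response $y^+$.

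Given $A_0$, the statistic $(T_0^\circ U_{il}y_i)'(y^+-A_0y)$ has mean $\phi_a(A-A_0)$. Since the $\mathcal R_i$ are orthogonal and invariant under $T^\circ$, its second moment is at most
$$n\|A-A_0\|^2+(1+\zeta\sqrt n)^2.$$
On (17), this is at most $5$ for large $N$ and small $\zeta$. Repeat the experiment $N$ times.

If $\lambda=p$, sample means give estimates $\psi_a$ that satisfy, with probability $0.99$,
$$\sum_a\omega_a(\psi_a-\phi_a(A))^2\le500/N. \tag{18}$$
Otherwise we use medians of means. For variance at most $5$ and $N\ge C\log(1/\delta)$, their error is at most $C\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$ [16]. A union bound gives, with probability $0.99$,
$$\max_a(\psi_a-\phi_a(A))^2\le C\log(2n)/N. \tag{19}$$
If $\mathcal R=0$, this step is omitted.

**Step 5: the confidence set.** Take all matrices that satisfy (17), together with (18) or (19) as appropriate. Let $E$ be a difference of two of them. It lies within $2/\sqrt N$ of some $H\in\mathcal H$. By (15) and (16), with $r_0=C\sqrt{\lambda/N}$,
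$$\|E\|\le\Lambda_0r_0,\qquad|\langle E,T_0^\circ X\rangle|\le r_0\|X\|_*\quad\text{whenever }\mathcal T^\circ X=X.$$

For an arbitrary $X$, finite dimensionality gives a fixed matrix $X^\circ$ of $\mathcal T^\circ$ with
$$\|X-X^\circ\|_*\le\Lambda_0\big(\|\mathcal TX-X\|_*+\zeta\|X\|_*\big).$$
Moreover,
$$|\langle E,T_0X\rangle|\le r_0\|X^\circ\|_*+\|E\|\big(\|X-X^\circ\|_*+\zeta\|X\|_*\big).$$
For small $\zeta$, these bounds give (8) with $r=2r_0$. $\square$

## Appendix G

*Proof of Proposition 4.3.* With probability at least $0.8$, the true drift satisfies all three constraints in Step 4 of Algorithm 2. Work on this event.

Write $\tilde\Theta-\Theta$ as $[E\ E_\mu]$ in the coordinates $(y,\mu)$. Enlarge $\Lambda$, in terms of $n,m,p$, so that (8) holds and
$$a:=\kappa\|[E\ E_\mu]\|\le\Lambda\kappa r.$$
Take $\gamma=1/(100\Lambda^2)$ and $\kappa\ge\Lambda^4$.

Any two of $\Theta,\Theta_1,\tilde\Theta$ satisfy (7) with $\eta=2\gamma/\kappa$. By Proposition 4.2, all three plants satisfy Assumption 2.1 with $2\kappa$. Applying that proposition in both directions gives
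$$\|P_1^{-1/2}\tilde PP_1^{-1/2}-I\|\le C\gamma. \tag{20}$$

**Step 1: trajectories in the pilot coordinates.** Identity (3) for the pilot plant reads
$$\sum_{j=0}^p|T_jy+S_j\mu|^2+x'Qx+u'Ru=|y|^2+|\mu|^2. \tag{21}$$
This justifies the use of Lemma 4.2 and the radius chosen for the $\mu$-columns.

Let $f$ be a finite-cost process that obeys the pilot dynamics with an additive disturbance $g$, written in $y$-coordinates. Put $\Phi_k=\sum_{j\ge0}w_k^jT_j$ and $\delta_k=y_{k+1}-\Phi_ky_k$. We have $\|y\|_2\le\sqrt{2\kappa}\|f\|_J$. Summing (21) gives
$$\|\mu\|_2^2\le\|f\|_J^2+2\|y\|_2\|g\|_2+\|g\|_2^2.$$
Also $\|\delta\|_2\le\|\mu\|_2+\|g\|_2$. Hence
$$\|\mu\|_2+\|\delta\|_2\le C\big(\|f\|_J+\sqrt\kappa\,\|g\|_2\big). \tag{22}$$

Now let $v$ be a true trajectory with $\|v\|_J=1$, and let $y,\mu,\delta$ refer to it. By (14), its disturbance relative to the pilot has norm at most $C\gamma/\sqrt\kappa$. So $\|\mu\|_2+\|\delta\|_2\le C$.

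The disturbance that defines $e=\mathcal Ev$ is $d_k=Ey_k+E_\mu\mu_k$, and $\|d\|_2\le Ca/\sqrt\kappa$. By (13) and (20), $\|e\|_J\le Ca$. Applying (14) and (22) to $e$ gives
$$\|y^e\|_2\le Ca\sqrt\kappa,\qquad\|\delta^e\|_2\le Ca.$$

**Step 2: a nearly fixed matrix.** Put $X=\sum_k\mathbb E[y_k^ey_k']$. Then $\|X\|_*\le2\kappa\|e\|_J$. Since $y_0^e=0$,
$$\mathcal TX-X=\sum_k\mathbb E\big[(y^e_{k+1}-\delta_k^e)(y_{k+1}-\delta_k)'-y^e_{k+1}y_{k+1}'\big].$$
Therefore $\|\mathcal TX-X\|_*\le Ca\sqrt\kappa$.

**Step 3: the bound on $\beta$.** Sum the equality in (12) for the estimated plant, and use (20). This gives
$$\|e\|_J^2\le2\sum_k\mathbb E[(y^e_{k+1})'d_k]+C\gamma a^2.$$
Replacing $y_{k+1}^e$ by $\Phi_ky_k^e$ changes the sum by at most $Ca^2/\sqrt\kappa$. So does dropping $E_\mu\mu_k$ from $d_k$. Since $\mathbb E\Phi_k=T_0$, the remaining sum is $\langle E,T_0X\rangle$. By (8) and Step 2,
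$$\|e\|_J^2\le4\kappa r\|e\|_J+C\Lambda^2(\gamma+\kappa^{-1/2})\kappa^2r^2\le4\kappa r\|e\|_J+C\kappa^2r^2.$$
Thus $\beta\le C\kappa r$, with an absolute constant. Proposition 4.2 bounds the relative excess cost by $C\lambda\kappa^2/N$, which is at most $\varepsilon$ for the stated $N$. $\square$
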